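\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}

\DeclareMathOperator{\rank}{rank}
\newcommand{\paths}{\mathsf{E}}
\newcommand{\group}{\mathcal{G}}
\newcommand{\crit}{\mathcal{A}}
\newcommand{\cone}{\mathcal{F}}
\newcommand{\Rcap}{\mathcal{R}}
\newcommand{\Rin}{\mathcal{R}_{\mathrm{in}}}
\newcommand{\Rout}{\mathcal{R}_{\mathrm{out}}}

\begin{document}

\title{The Capacity Region of Two-Level Priority Coding over Five Equal-Capacity Paths and a Class of Larger Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends a high-priority and a low-priority stream over edge-disjoint paths of equal capacity, some of which may be blocked. The first stream must be decoded under one group of blockage patterns, and both streams under a second group. Dogan et al.\ characterized the capacity region for three paths, and the region for four paths is known from computer enumeration. This paper determines the capacity region for five paths and every choice of the two groups, without enumeration. The result follows from a theorem for any number of paths. Let $t$ be the largest number of paths blocked in a pattern of the second group. Let $\lambda$ be the largest number of unblocked paths in a minimal pattern of the first group that has fewer unblocked paths than every pattern of the second. If $(\lambda-1)(t-1)\le 1$, the capacity region is given by a linear program of polynomial size, and it is achieved by linear codes built from repetition and single parity-check codes. For every other pair $(\lambda,t)$, there are groups for which this construction is suboptimal. When every pattern blocks at most two paths, the region is also obtained in closed form for any number of paths.
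\end{abstract}

\section{Introduction}
When a message has a tight deadline, a path that is blocked at the start of a transmission is likely to stay blocked until its end, and there is no time to retransmit. Protection must then be built into the code. Multilevel diversity coding (MDC)~\cite{Roche97,Yeung99,Mohajer} does so by spreading streams of different priorities over several paths, so that the important streams survive more severe blockages.

Dogan, Kadiyala, Shah, Cardone and Fragouli~\cite{Dogan} studied a two-level version of MDC over $\paths$ paths of equal capacity. The designer selects two groups of blockage patterns. The high-priority stream is required under the patterns in $\group_1$, both streams are required under those in $\group_2$, and the remaining patterns are ignored. The main theorem of~\cite{Dogan} completes the capacity region for $\paths=3$ by a case analysis of the groups, and larger $\paths$ is left open. The number of choices of groups grows doubly exponentially in $\paths$, so a different argument is needed. We show that two parameters of the groups, $\lambda$ and $t$ in Definition~\ref{def:parameters}, can replace the case analysis.

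Our contributions, all for two priority levels and paths of equal capacity, are the following.
\begin{itemize}
\item We characterize the capacity region for $\paths\le5$ and all groups. More generally, we characterize it for any $\paths$ whenever $(\lambda-1)(t-1)\le1$ (Theorem~\ref{thm:main}). In particular, $\group_1$ may be arbitrary if every pattern in $\group_2$ blocks at most one path. The region is given by a linear program of polynomial size and is achieved by zero-error linear codes.
\item When every pattern blocks at most two paths, we describe the region by at most three explicit inequalities, for any $\paths\ge3$ (Theorem~\ref{thm:closed}). The case $\paths=3$ contains~\cite[Theorem~1]{Dogan}.
\item We show that the condition on $(\lambda,t)$ in Theorem~\ref{thm:main} cannot be weakened, and that both our inner bound and our outer bound can be loose with six paths (Proposition~\ref{prop:sharp}).
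\end{itemize}

\subsection{Related Work}
One line of exact results limits the number of paths. Mohajer, Tian and Diggavi~\cite{Mohajer} solved asymmetric MDC with three descriptions. Li, Weber and Walsh~\cite{Li} enumerated all MDC systems with at most three sources and four encoders and obtained their rate regions by computer. Their results allow unequal rates and include the case $\paths\le4$ of our problem, but they do not cover five paths.

A second line allows any number of paths and restricts the groups. The problem is equivalent to multicasting nested messages over a combination network~\cite{Dogan}. Bidokhti, Prabhakaran and Diggavi~\cite{Bidokhti} solved the latter for at most three public receivers, i.e., for $|\group_1|\le3$. Symmetric MDC is solved in~\cite{Yeung99}. The region is also known when every pattern is assigned to a group, and when each path of a smallest pattern in $\group_2$ is by itself a pattern in $\group_1$; see~\cite{Dogan}. Our results need no symmetry and place no limit on the size of either group.

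Our code uses the pre-encoding and linear superposition of~\cite{Bidokhti}, and, as in that work, the converse relies on submodularity. To match the two bounds, we replace an arbitrary polymatroid by a linear one. For one blocked path, we do so by applying a lemma of Abo Khamis, Kolaitis, Ngo and Suciu~\cite{AKNS}, proved for database query containment, to the dual polymatroid. For two blocked paths, we prove a new replacement result (Proposition~\ref{prop:two}).

\subsection{Paper Organization}
Section~\ref{sec:model} describes the network and recalls facts on polymatroids. Section~\ref{sec:problem} states the problem. Section~\ref{sec:reduction} derives an inner and an outer bound. Section~\ref{sec:capacity} contains the capacity results, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{System Model and Background}\label{sec:model}
\noindent\textbf{Notation.}
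We write $[a:b]$ for the set of integers from $a$ to $b$, and $V=[1:\paths]$. Small sets are written without braces, e.g., $ij=\{i,j\}$. For $A\subseteq V$, we let $X_A=(X_i)_{i\in A}$. A maximum over the empty set is $0$.

The source is joined to the destination by $\paths$ edge-disjoint paths indexed by $V$. All paths have the same capacity, which we normalize to one bit per use. For capacity $\mathsf{C}$, all regions below are scaled by $\mathsf{C}$.

\noindent\textbf{Link Blockages.}
Each path either delivers its packet intact or is blocked for the whole transmission. The destination knows which paths are blocked, and the source does not. We identify a blockage pattern with its nonempty set of \emph{unblocked} paths.

\noindent\textbf{Polymatroids.}
A polymatroid is a nondecreasing submodular function $g:2^V\to\mathbb{R}$ with $g(\emptyset)=0$. We write $g(T|A)=g(T\cup A)-g(A)$, which is nonincreasing in $A$. If $g$ is a polymatroid, then so are the following three functions~\cite{Schrijver,Jowett}: the truncation $\min\{g,r\}$ for $r\ge0$; the function
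\begin{equation}\label{eq:lower}
A\mapsto\min\{g(A),\ g(A\setminus i)+g(i)-\epsilon\}
\end{equation}
for $i\in V$ and $0\le\epsilon\le g(i)$, which caps the rank of $i$ at $g(i)-\epsilon$; and the dual
\begin{equation}\label{eq:dual}
h(T)=\sum_{i\in T}g(i)+g(V\setminus T)-g(V).
\end{equation}
We call $g$ \emph{linear} if $g(A)=\rank(M_A)/n$ for some positive integer $n$ and binary matrices $M_1,\dots,M_\paths$, where $M_A$ stacks the matrices $M_i$, $i\in A$.

\noindent\textbf{Repetition and Parity-Check Codes.}
For a nonempty $K\subseteq V$, the repetition code and the single parity-check code on the paths in $K$ have the rank functions
\begin{align*}
r_K(A)&=\min\{|A\cap K|,\,1\},\\
p_K(A)&=\min\{|A\cap K|,\,|K|-1\}.
\end{align*}
We denote by $\cone$ the cone of all functions
\begin{equation}\label{eq:cone}
f=\sum_K y_K r_K+\sum_K z_K p_K,\qquad y_K,z_K\ge0.
\end{equation}
If the coefficients are rational, then $f$ is linear, as one sees by placing independent copies of these codes side by side.

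\section{Problem Formulation}\label{sec:problem}
Let $\group_1$ and $\group_2$ be families of patterns, with $\group_2\ne\emptyset$. No other assumption is made on them. A code of length $n$ maps two independent uniform messages $U_1$ and $U_2$ to packets $X_1,\dots,X_\paths$ of $n$ bits each. The destination must decode $U_1$ from $X_A$ for each $A\in\group_1$, and $(U_1,U_2)$ from $X_B$ for each $B\in\group_2$. The capacity region $\Rcap$ consists of the pairs $(R_1,R_2)$ for which there are codes with $n\to\infty$, message rates tending to $(R_1,R_2)$, and error probability tending to zero. It is closed, and it is convex by time sharing. Rates are nonnegative throughout.

As in~\cite{Dogan}, we let $\kappa_2=\min_{B\in\group_2}|B|$.

\begin{definition}[Critical Patterns]\label{def:parameters}
A pattern $A\in\group_1$ is critical if $|A|<\kappa_2$ and no proper subset of $A$ is in $\group_1$. We denote the set of critical patterns by $\crit$ and define
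\begin{equation*}
\lambda=\max_{A\in\crit}|A|,\qquad t=\paths-\kappa_2.
\end{equation*}
\end{definition}
Thus, $t$ is the largest number of paths blocked in a pattern of $\group_2$. Since $\lambda\le\kappa_2-1$, we always have
\begin{equation}\label{eq:sum}
\lambda+t\le\paths-1.
\end{equation}

\section{Reduction to Polymatroids}\label{sec:reduction}
In this section, we bound $\Rcap$ from both sides using one set of constraints. In these constraints, $g(A)$ stands for the amount of low-priority information carried by the paths in $A$.

\begin{definition}[Supported Rates]
A polymatroid $g$ supports the pair $(R_1,R_2)$ if
\begin{subequations}\label{eq:support}
\begin{align}
R_1+R_2&\le\kappa_2,\label{eq:s1}\\
g(i)&\le1, && i\in V,\label{eq:s2}\\
g(A)&\le|A|-R_1, && A\in\crit,\label{eq:s3}\\
g(B)&\ge R_2, && B\in\group_2.\label{eq:s4}
\end{align}
\end{subequations}
We let $\Rout$ be the set of pairs supported by some polymatroid, and $\Rin$ the set of pairs supported by some $f\in\cone$.
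\end{definition}
Both sets are bounded projections of rational polyhedra, and hence polygons with rational vertices.

\begin{prop}\label{prop:bounds}
For any $\paths$ and any groups, $\Rin\subseteq\Rcap\subseteq\Rout$. Moreover, every rational pair supported by a linear polymatroid, and in particular every vertex of $\Rin$, is achieved by a zero-error linear code.
\end{prop}
\begin{proof}
We prove the two bounds in turn.
\begin{enumerate}
\item \textbf{Outer bound.} Take a sequence of codes achieving $(R_1,R_2)$, and let $g_n(A)=H(X_A|U_1)/n$. Each $g_n$ is a polymatroid satisfying~\eqref{eq:s2}, so a subsequence converges to such a polymatroid $g$. For $A\in\group_1$ and $B\in\group_2$, Fano's inequality gives
\begin{align*}
H(X_A|U_1)&=H(X_A)-I(X_A;U_1)\\
&\le n|A|-nR_1+o(n),\\
H(X_B|U_1)&\ge I(X_B;U_2|U_1)\ge nR_2-o(n),\\
n|B|&\ge H(X_B)\ge n(R_1+R_2)-o(n).
\end{align*}
Hence, $g$ supports $(R_1,R_2)$.

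\item \textbf{Inner bound.} Let $g(A)=\rank(M_A)/n$ support a rational pair. By taking block-diagonal copies of the $M_i$, we may assume that $nR_1$ and $nR_2$ are integers. By~\eqref{eq:s2}, we may assume that each $M_i$ has exactly $n$ rows. View $U_1$ and $U_2$ as vectors of lengths $nR_1$ and $nR_2$ over a large finite field of characteristic two, and send
\begin{equation*}
X_i=\Theta_iU_1+M_iQU_2,\qquad i\in V.
\end{equation*}
To choose $Q$ and the $\Theta_i$, we use the fact that finitely many nonzero polynomials are all nonzero at some point, if the field is large enough.

By~\eqref{eq:s4}, each $M_BQ$ with $B\in\group_2$ has a minor of order $nR_2$ that is a nonzero polynomial in the entries of $Q$. Fix $Q$ so that all these matrices have full column rank. Next, let $A\in\crit$ or $|A|\ge\kappa_2$. By~\eqref{eq:s3} or~\eqref{eq:s1}, respectively,
\begin{equation*}
\rank(M_AQ)\le n|A|-nR_1 .
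\end{equation*}
We can therefore choose the $\Theta_i$ so that, for all such $A$, the $nR_1$ columns of $\Theta_A$ are independent modulo the column space of $M_AQ$. Then $X_A$ determines $U_1$, and hence also $M_AQU_2$. Every pattern in $\group_1$ contains such a set $A$, so it decodes $U_1$. Every pattern in $\group_2$ is such a set, so it decodes both messages.

Each vertex of $\Rin$ is supported by some $f\in\cone$ with rational coefficients, and this $f$ is linear. Time sharing gives the rest of $\Rin$.
\end{enumerate}
Proposition~\ref{prop:bounds} follows.
\end{proof}

\section{Capacity Region for $5$ Paths and for Larger Networks}\label{sec:capacity}
We now determine when the two bounds meet. The simplest case is the one in which every critical pattern is a single path.

\begin{prop}\label{prop:single}
Let $\lambda\le1$ and $L=\{i:\{i\}\in\crit\}$. Then $\Rin=\Rcap=\Rout$, and this region is given by
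\begin{align*}
R_1+R_2&\le\kappa_2,\\
|B\cap L|\,R_1+R_2&\le|B|,\qquad B\in\group_2,
\end{align*}
together with $R_1\le1$ if $L\neq\emptyset$.
\end{prop}
\begin{proof}
A supporting polymatroid has $0\le g(i)\le1-R_1$ for $i\in L$ and $R_2\le\sum_{i\in B}g(i)$ for $B\in\group_2$. This gives the inequalities. Conversely, a pair that satisfies them is supported by $(1-R_1)\sum_{i\in L}r_i+\sum_{i\notin L}r_i$.
\end{proof}

In general, \eqref{eq:support} bounds $g$ from above on singletons and on sets of size at most $\lambda$, and from below on sets of size at least $\paths-t$. It is thus enough to find $f\in\cone$ that is no larger than $g$ on the former sets and no smaller on the latter. The next two propositions do this. They are proved in Appendices~\ref{app:one} and~\ref{app:two}.

\begin{prop}\label{prop:one}
For every polymatroid $g$ on $V$, there is $f\in\cone$ such that $f(A)\le g(A)$ for all $A$, with equality when $|A|\ge\paths-1$. The function $f$ can be taken of the form
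\begin{equation}\label{eq:layers}
f(A)=\sum_{i\in A}y_i+\sum_{k\in V}\Big(\sum_{i\in A}a_{ki}-a_{kk}+\max_{i\notin A}a_{ki}\Big),
\end{equation}
where $y_i\ge0$ and $0\le a_{ki}\le a_{kk}$. Every function of this form belongs to $\cone$.
\end{prop}

\begin{prop}\label{prop:two}
For every polymatroid $g$ on $V$, there is $f=\sum_{|K|\le3}y_Kr_K$, with $y_K\ge0$, such that $f(A)\le g(A)$ when $|A|\le2$ and $f(B)\ge g(B)$ when $|B|\ge\paths-2$.
\end{prop}

The idea behind Proposition~\ref{prop:two} is the following. If a path shares information with three other paths, then one of the three survives any two blockages. The path can then carry a little less at no loss to any large set. We may thus assume that each path shares information with at most two others, and repetition codes can realize such a structure.

\begin{theorem}\label{thm:main}
Consider two priority levels and $\paths$ edge-disjoint paths of unit capacity, with groups $\group_1$ and $\group_2\ne\emptyset$. Suppose that
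\begin{equation}\label{eq:condition}
(\lambda-1)(t-1)\le1,
\end{equation}
which holds for every choice of the groups if $\paths\le5$. Then
\begin{equation*}
\Rcap=\Rin=\Rout .
\end{equation*}
That is, $(R_1,R_2)$ is achievable if and only if some function of the form~\eqref{eq:cone} satisfies~\eqref{eq:support}. The region is a polygon whose vertices are achieved by zero-error linear codes. It is described by a linear program of size polynomial in $\paths+|\group_1|+|\group_2|$.
\end{theorem}
\begin{proof}
Condition~\eqref{eq:condition} says that $\lambda\le1$, or $t\le1$, or $\lambda=t=2$. If $\paths\le5$, then $\lambda+t\le4$ by~\eqref{eq:sum}, so one of these holds. By Proposition~\ref{prop:bounds}, it remains to show in each case that $\Rout\subseteq\Rin$ and to give the linear program. Let $g$ support $(R_1,R_2)$.
\begin{enumerate}
\item \textbf{Case $\lambda\le1$.} This is Proposition~\ref{prop:single}.
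\item \textbf{Case $t\le1$.} Take $f$ from Proposition~\ref{prop:one}. Since $f\le g$, it satisfies~\eqref{eq:s2} and~\eqref{eq:s3}. Since $f=g$ on $\group_2$, it satisfies~\eqref{eq:s4}. For the linear program, substitute~\eqref{eq:layers} into~\eqref{eq:support}. In~\eqref{eq:s4}, each maximum has at most one term, so the constraint is linear. In~\eqref{eq:s2} and~\eqref{eq:s3}, replace each maximum by a new variable that is at least $0$ and at least each of its terms. This uses $O(\paths^2+\paths|\group_1|)$ variables and polynomially many constraints.
\item \textbf{Case $\lambda=t=2$.} The sets in~\eqref{eq:s2} and~\eqref{eq:s3} have size at most $2$, and those in~\eqref{eq:s4} have size at least $\paths-2$. Hence, the function $f$ of Proposition~\ref{prop:two} supports $(R_1,R_2)$. The constraints are linear in its $O(\paths^3)$ coefficients.
\end{enumerate}
Theorem~\ref{thm:main} follows.
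\end{proof}

\begin{remark}
The statement for five paths uses the equality of the capacities, which makes every pattern with at least $\kappa_2$ paths noncritical and so gives~\eqref{eq:sum}. We make no claim for unequal capacities or for more than two priority levels.
\end{remark}

We next solve the linear program when every pattern blocks at most two paths. This is automatic for $\paths=3$. It is also a natural design for larger $\paths$ when blockages are rare.

Let $\Gamma$ be the graph on $V$ in which $ij$ is an edge if $V\setminus ij\in\group_1$. Let $P=\{i:V\setminus i\in\group_2\}$, let $N$ be the set of vertices outside $P$ that have a neighbor in $P$, and let $W=V\setminus(P\cup N)$. Define
\begin{equation*}
\mu=|P|+|N|-\operatorname{comp}(\Gamma[P])+\tau^*(\Gamma[W]).
\end{equation*}
Here, $\Gamma[\cdot]$ is the induced subgraph and $\operatorname{comp}$ counts connected components. The fractional vertex cover number $\tau^*$ is the minimum of $\sum_i v_i$ over $v_i\ge0$ with $v_i+v_j\ge1$ on every edge. Finally, let $Z$ be the set of paths that are blocked in some pattern of $\group_1$, and let $\alpha=|Z|-\mu$.

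\begin{theorem}\label{thm:closed}
Consider two priority levels and $\paths\ge3$ edge-disjoint paths of unit capacity, with $\group_2\neq\emptyset$. Suppose that every pattern in $\group_1\cup\group_2$ blocks at most two paths. Then $\Rcap$ is as follows.
\begin{enumerate}
\item If $\kappa_2=\paths-2$, it is given by $R_1+R_2\le\paths-2$.
\item If $\kappa_2=\paths-1$, it is given by $R_1+R_2\le\paths-1$ and
\begin{equation}\label{eq:mu}
\mu R_1+(\mu-1)R_2\le\mu(\paths-2).
\end{equation}
\item If $\kappa_2=\paths$, it is given by $R_1+R_2\le\paths$, by~\eqref{eq:mu}, and by
\begin{equation}\label{eq:alpha}
\alpha R_1+(\alpha-1)R_2\le\alpha\paths-|Z|.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
In Case~1, no pattern is critical, and Proposition~\ref{prop:single} applies. Cases~2 and~3 are proved in Appendix~\ref{app:closed}.
\end{proof}

The last proposition, proved in Appendix~\ref{app:sharp}, shows that the conclusion of Theorem~\ref{thm:main} extends neither to any other pair $(\lambda,t)$ nor to all groups on six paths.

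\begin{prop}\label{prop:sharp}
The following statements hold.
\begin{enumerate}
\item For all nonnegative integers $\lambda,t$ with $(\lambda-1)(t-1)\ge2$, there are groups on $\paths=\lambda+t+1$ paths, with these parameters, for which $\Rin\ne\Rcap$.
\item There are groups on six paths for which $\Rcap\ne\Rout$.
\end{enumerate}
\end{prop}

We close the section with two examples.

\noindent\emph{Example~1.} Let $\paths=3$. The three regimes of~\cite[Theorem~1]{Dogan} are illustrated there by Examples~3--5, and in each of them $\Gamma$ has the edges $13$ and $23$. In the first, $P=\{3\}$ and $\mu=2$, which gives $2R_1+R_2\le2$. In the second, $P=\{2\}$ and $\mu=1$, which gives $R_1\le1$ and $R_1+R_2\le2$. In the third, $P=\emptyset$, $\mu=1$ and $\alpha=2$, which gives $R_1\le1$ and $2R_1+R_2\le3$. These are the regions found in~\cite{Dogan}. \hfill\qed

\noindent\emph{Example~2.} Let $\paths=5$, with indices modulo $5$. Let $\group_1$ consist of the five sets $\{i,i+1\}$, and $\group_2$ of the five sets $\{i,i+1,i+3\}$. Then $\lambda=t=2$, and $\Rcap$ is given by
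\begin{equation*}
R_1+R_2\le3,\qquad 5R_1+3R_2\le10 .
\end{equation*}
To see this, average a supporting polymatroid over the rotations. Let $a$, $b$ and $c$ be its values on singletons, consecutive pairs and the other pairs. Submodularity and monotonicity give $R_2\le a+b$, $R_2\le b+c-a$ and $a+c\le2b$. Adding twice the first inequality to the second yields $3R_2\le5b\le5(2-R_1)$.

Erasure codes achieve the corners $(2,0)$ and $(0,3)$. For the corner $(1/2,5/2)$, let $U_1$ be a bit, let $U_2$ consist of bits $s_1,\dots,s_5$, and send $(s_i,\,s_{i+1}+U_1)$ on path $i$. In contrast, encoding the streams separately spends an average rate of at least $R_1/2$ per path on $U_1$. It therefore reaches at most $R_2=9/4$ when $R_1=1/2$. \hfill\qed

\section{Conclusions and Future Work}\label{sec:conclusion}
We determined the capacity region of two-level priority coding over paths of equal capacity whenever $(\lambda-1)(t-1)\le1$, and hence for all groups on up to five paths. With six paths, only $(\lambda,t)=(2,3)$ and $(3,2)$ remain. In the first case, the outer bound $\Rout$ can be loose. In the second, repetition and single parity-check codes do not suffice, and we do not know whether more general linear codes always achieve $\Rout$.

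\appendices
\section{Proof of Proposition~\ref{prop:one}}\label{app:one}
By~\cite[Lemma~3.10]{AKNS}, every polymatroid dominates a nonnegative combination of the $r_K$ that agrees with it on singletons and on $V$. Proposition~\ref{prop:one} is the dual of that statement. We give a direct proof in order to obtain the compact form~\eqref{eq:layers}. Linear programs of polynomial size for related database bounds appear in~\cite{Im}.

Let $h$ be the dual~\eqref{eq:dual} of $g$. Then $y_i=g(i)-h(i)\ge0$, and
\begin{equation}\label{eq:undual}
g(A)=\sum_{i\in A}g(i)-h(V)+h(V\setminus A).
\end{equation}
For $k\in V$ and $T\subseteq V$, define
\begin{equation*}
a_k(T)=h\big(k\,\big|\,[1:k-1]\big)-h\big(k\,\big|\,T\cup[1:k-1]\big),
\end{equation*}
and let $a_{ki}=a_k(\{i\})$. Since $h$ is a polymatroid, we have $0\le a_{ki}\le a_k(T)\le a_{kk}$ for $i\in T$. The sums over $k$ telescope to
\begin{equation*}
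\sum_k a_{kk}=h(V),\qquad \sum_k a_k(T)=h(V)-h(V|T)=h(T).
\end{equation*}
Hence, $\sum_k\max_{i\in T}a_{ki}\le h(T)$, with equality when $|T|\le1$. With these values, \eqref{eq:layers} becomes
\begin{equation*}
f(A)=\sum_{i\in A}g(i)-h(V)+\sum_k\max_{i\notin A}a_{ki}.
\end{equation*}
Comparing with~\eqref{eq:undual} shows that $f(A)\le g(A)$, with equality when $|V\setminus A|\le1$.

It remains to show that every function of the form~\eqref{eq:layers} is in $\cone$. For $0\le s<a_{kk}$, let $K(k,s)=\{i:a_{ki}>s\}$, which contains $k$. The value $p_K(A)$ is $|A\cap K|-1$ if $K\subseteq A$, and $|A\cap K|$ otherwise. Also, $K(k,s)\subseteq A$ exactly when $s\ge\max_{i\notin A}a_{ki}$. Therefore,
\begin{equation*}
\int_0^{a_{kk}}p_{K(k,s)}(A)\,ds=\sum_{i\in A}a_{ki}-a_{kk}+\max_{i\notin A}a_{ki}.
\end{equation*}
The integral is a nonnegative combination of the $p_K$, with coefficients that do not depend on $A$. The first sum in~\eqref{eq:layers} is $\sum_iy_ir_i(A)$. Thus, $f\in\cone$. \hfill\qed

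\section{Proof of Proposition~\ref{prop:two}}\label{app:two}
Consider the polymatroids that are at most $g$ on all sets and equal to $g$ on the sets of size at least $\paths-2$. They form a nonempty compact set. Choose one that minimizes the sum of the singleton values. It suffices to prove the proposition for this polymatroid, which we again call $g$. Let
\begin{equation*}
c_{ij}=g(i)+g(j)-g(ij),\qquad i\ne j,
\end{equation*}
so that $0\le c_{ij}\le\min\{g(i),g(j)\}$. Let $D$ be the graph on $V$ whose edges are the pairs with $c_{ij}>0$.

\noindent\textbf{Step 1: every vertex of $D$ has at most two neighbors.}
Suppose that $i$ has three neighbors, and let $\epsilon>0$ be the smallest of the three corresponding values $c_{ij}$. A set $B\ni i$ with $|B|\ge\paths-2$ contains one of these neighbors, say $j$. Hence,
\begin{equation*}
g(i|B\setminus i)\le g(i|j)=g(i)-c_{ij}\le g(i)-\epsilon .
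\end{equation*}
The polymatroid~\eqref{eq:lower} therefore equals $g$ on all sets of size at least $\paths-2$. It is at most $g$ everywhere, and it is smaller at $\{i\}$. This contradicts the choice of $g$.

\noindent\textbf{Step 2: construction on one component.}
Let $S$ be a connected component of $D$. We construct $f_S=\sum_{K\subseteq S,\,|K|\le3}y_Kr_K$, with $y_K\ge0$, such that $f_S(A)\ge g(A)$ for all $A\subseteq S$, with equality when $|A|\le2$. For distinct $i,j,k$, submodularity applied to $ij$ and $ik$ gives
\begin{equation}\label{eq:triple}
g(ijk)\le g(i)+g(j)+g(k)-c_{ij}-c_{ik}.
\end{equation}
Subtracting $g(jk)$, we obtain
\begin{equation}\label{eq:cond}
0\le g(i|jk)\le g(i)-c_{ij}-c_{ik}+c_{jk}.
\end{equation}

\noindent$\bullet$ \emph{$S$ is a triangle.} Write $S=ijk$, where $\gamma=c_{jk}$ is the smallest of the three edge values. Set $y_S=\gamma$, set $y_e=c_e-\gamma$ for each of the three edges $e$, and set
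\begin{gather*}
y_i=g(i)-c_{ij}-c_{ik}+\gamma,\\
y_j=g(j)-c_{ij},\qquad y_k=g(k)-c_{ik}.
\end{gather*}
All coefficients are nonnegative; for $y_i$ this is~\eqref{eq:cond}. The function $f_S$ agrees with $g$ on singletons and pairs. The value $f_S(S)$ is the right-hand side of~\eqref{eq:triple}, so it is at least $g(S)$.

\noindent$\bullet$ \emph{$S$ is not a triangle.} By Step~1, $S$ then contains no triangle, so $c_{jk}=0$ for any two neighbors $j,k$ of a vertex $i\in S$. For every set $J$ of neighbors of $i$, it follows that
\begin{equation}\label{eq:neighbors}
0\le g(i|J)\le g(i)-\sum_{j\in J}c_{ij}.
\end{equation}
Indeed, the upper bound is an equality if $|J|\le1$, and it is~\eqref{eq:cond} if $|J|=2$. Set $y_e=c_e$ for each edge $e$ in $S$, and set $y_i=g(i)-\sum_{j\ne i}c_{ij}$, which is nonnegative by~\eqref{eq:neighbors}. All other coefficients are zero. Then
\begin{equation*}
f_S(A)=\sum_{i\in A}g(i)-\sum_{ij\subseteq A}c_{ij},\qquad A\subseteq S,
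\end{equation*}
which equals $g(A)$ when $|A|\le2$. For general $A$, let $J_i$ be the set of neighbors of $i$ in $A\cap[1:i-1]$. The chain rule and~\eqref{eq:neighbors} give $g(A)\le\sum_{i\in A}g(i|J_i)\le f_S(A)$.

\noindent\textbf{Step 3: combining the components.}
Let $f=\sum_Sf_S$. By subadditivity, $f(A)\ge\sum_Sg(A\cap S)\ge g(A)$ for every $A\subseteq V$. Equality holds when $|A|\le2$, because $c_{ij}=0$ for $i$ and $j$ in different components. \hfill\qed

\section{Proof of Theorem~\ref{thm:closed} for $\kappa_2\ge\paths-1$}\label{app:closed}
Let $\epsilon=R_1+R_2-\paths+2$. The sum-rate bound reads $\epsilon\le2-t$. The bounds~\eqref{eq:mu} and~\eqref{eq:alpha} read, respectively,
\begin{equation*}
R_2\ge\mu\epsilon,\qquad R_2\ge|Z|-\alpha(2-\epsilon)=\mu+\alpha(\epsilon-1).
\end{equation*}

\noindent\textbf{Converse.}
Let $g$ support $(R_1,R_2)$. Truncating $g$ at $R_2$ preserves~\eqref{eq:support}, so we may assume that $g(V)=R_2$. Then $g(A)\le|A|-R_1$ for every $A\in\group_1$. This follows from~\eqref{eq:s1} if $|A|\ge\kappa_2$, and from~\eqref{eq:s2}, \eqref{eq:s3} and subadditivity otherwise.

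Order the paths as follows. First list each component of $\Gamma[P]$ so that every vertex other than its first has an earlier neighbor in it. Then list $N$, and then $W$. Let $x_i=g(i|L_i)$, where $L_i$ is the set of paths after $i$. We have $0\le x_i\le1$ and $\sum_ix_i=R_2$. Submodularity and the chain rule give, for all $T\subseteq V$,
\begin{equation}\label{eq:xT}
\sum_{i\in T}x_i\ge g(T|V\setminus T)=R_2-g(V\setminus T).
\end{equation}
In particular, $x_i+x_j\ge\epsilon$ on every edge of $\Gamma$. If $i$ has an earlier neighbor $j\in P$, then $L_i\subseteq V\setminus ij$, and so
\begin{equation*}
x_i\ge g(V\setminus j)-g(V\setminus ij)\ge R_2-(\paths-2-R_1)=\epsilon .
\end{equation*}
There are $|P|+|N|-\operatorname{comp}(\Gamma[P])$ such vertices, none of them in $W$. If $\epsilon>0$, then $(x_i/\epsilon)_{i\in W}$ is a fractional vertex cover of $\Gamma[W]$, and summing gives $R_2\ge\mu\epsilon$. If $\epsilon\le0$, this bound is trivial. This proves~\eqref{eq:mu}.

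Now let $\kappa_2=\paths$, so that $P=\emptyset$ and $\mu=\tau^*(\Gamma)$. Put $\delta=2-\epsilon\ge0$ and $w_i=x_i+1-\epsilon$. Each $i\in Z$ lies on an edge of $\Gamma$ or satisfies $V\setminus i\in\group_1$. In both cases, \eqref{eq:xT} and the bounds $x_j\le1$ give $w_i\ge0$. Every edge $ij$ lies in $Z$ and has $w_i+w_j\ge\delta$. Hence, $\sum_{i\in Z}w_i\ge\delta\mu$, and
\begin{equation*}
R_2\ge\sum_{i\in Z}x_i\ge\delta\mu+(1-\delta)|Z|=|Z|-\alpha\delta .
\end{equation*}
This proves~\eqref{eq:alpha}.

\noindent\textbf{Achievability.}
In the coordinates $(\epsilon,R_2)$, the claimed region is
\begin{equation*}
\phi(\epsilon)\le R_2\le\paths-2+\epsilon,\qquad\epsilon\le2-t.
\end{equation*}
Here, $\phi(\epsilon)$ is the maximum of $0$, $\mu\epsilon$ and, if $t=0$, $\mu+\alpha(\epsilon-1)$. When $t=0$, the weights $1/2$ on $Z$ cover $\Gamma$, so $\mu\le|Z|/2\le\alpha$. In both cases, $0\le\mu\le\paths-1$, and $\phi$ can change slope only at $0$ and $1$. The corner points $(R_1,R_2)$ are therefore among $(0,0)$, $(0,\kappa_2)$, $(\paths-2,0)$, $(\paths-1-\mu,\mu)$ and, if $t=0$, $(\paths-|Z|,|Z|)$. Erasure codes achieve the first three. For the other two, we apply Proposition~\ref{prop:bounds}.

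For $(\paths-1-\mu,\mu)$, take an optimal fractional vertex cover $v\in[0,1]^W$ of $\Gamma[W]$, and let
\begin{equation*}
f=\sum_{K}p_K+\sum_{i\in N}r_i+\sum_{i\in W}v_ir_i,
\end{equation*}
where $K$ runs over the components of $\Gamma[P]$. Then $f(i)\le1$ for all $i$, $f(V)=\mu$, and $f(V\setminus i)=\mu$ for $i\in P$. Each edge $ij$ of $\Gamma$ lies in a component of $\Gamma[P]$, meets $N$, or lies in $W$. In each case, $f(V\setminus ij)\le\mu-1=\paths-2-R_1$. Sets $A$ of size $\paths-1$ have $f(A)\le\mu=|A|-R_1$. Thus, $f$ supports this pair.

For $t=0$ and the pair $(\paths-|Z|,|Z|)$, let $f=\sum_{i\in Z}r_i$. Then $f(V)=R_2$. Every $A\in\group_1$ contains $V\setminus Z$, so $f(A)=|A|-R_1$. Thus, $f$ supports this pair. \hfill\qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
We have $p_K=0$ for $|K|=1$ and $p_K=r_K$ for $|K|=2$. We may therefore write any $f\in\cone$ with $z_K=0$ for $|K|\le2$, and then
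\begin{equation}\label{eq:overlap}
f(i)+f(j)-f(ij)=\sum_{K\supseteq ij}y_K .
\end{equation}
Adding a path that is blocked in every pattern increases $t$ by one, leaves $\lambda$ unchanged, and does not affect the arguments below. Hence, Scenarios~1 and~2 prove the first statement. Scenario~3 proves the second. The symbols $s_1,s_2,\dots$ denote independent bits.

\noindent\textbf{Scenario 1: $\lambda=2$ and $t=3$.}
Let $\paths=6$ and
\begin{equation*}
\group_1=\{12,13,14,6\},\qquad\group_2=\{236,246,346,156\}.
\end{equation*}
Assign to the six paths the tuples $(s_1,s_2)$, $(s_1,s_3)$, $(s_2,s_4)$, $(s_1+s_2,s_5)$, $(s_6,s_7)$ and $(s_8)$. Half of their rank function supports $(1/2,5/2)$, so this pair is in $\Rcap$ by Proposition~\ref{prop:bounds}.

Suppose that $f\in\cone$ supports this pair. Since $f(6)\le1/2$, the values $f(23)$, $f(24)$, $f(34)$ and $f(15)$ are at least $2$. Hence, $f(i)=1$ for $i\le5$, and by~\eqref{eq:overlap} no $K$ with $y_K>0$ contains two of the paths $2,3,4$. For $j\in\{2,3,4\}$, the bound $f(1j)\le3/2$ gives $\sum_{K\supseteq1j}y_K\ge1/2$. It follows that $f(1)\ge3/2$, a contradiction.

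\noindent\textbf{Scenario 2: $\lambda\ge3$ and $t=2$.}
Let $V=[1:6]\cup J$, where $J$ consists of $\lambda-3$ further paths, and let
\begin{align*}
\group_1&=\{124,\ 235,\ 136,\ 456\cup J\},\\
\group_2&=\{B\cup J: B\subseteq[1:6],\ |B|=4\}.
\end{align*}
Assign to the first six paths the bits $s_1$, $s_2$, $s_3$, $s_1+s_2$, $s_2+s_3$ and $s_1+s_3$, and to each path of $J$ a new independent bit. Any four distinct nonzero vectors span $\mathbb{F}_2^3$, so the rank function supports $(1,\lambda)$. This pair is thus in $\Rcap$.

Suppose that $f\in\cone$ supports this pair. Then $f(B)\ge3$ for all $B\subseteq[1:6]$ of size four. Let $T\in\{124,235,136\}$, so that $f(T)\le2$. For each $i\in[1:6]\setminus T$, we obtain $f(T)=2$ and $f(i|T)=f(i)=1$. Each of the six paths lies outside one of these triples, and for any two of the six paths some triple contains exactly one. Hence, $f(i)=1$ and $f(ij)=2$ for all distinct $i,j\in[1:6]$. By~\eqref{eq:overlap}, no $K$ with $y_K>0$ contains two of these paths. Consequently,
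\begin{equation*}
z_T=\sum_{i\in T}f(i)-f(T)=1
\end{equation*}
for each of the three triples. Then $f(1)\ge z_{124}+z_{136}=2$, a contradiction.

\noindent\textbf{Scenario 3: the outer bound.}
We use the V\'amos matroid together with a non-Shannon inequality, an approach due to Dougherty, Freiling and Zeger~\cite{DFZ}. Let $\paths=6$ and
\begin{align*}
\group_1&=\{12,13,14,23,24,6\},\\
\group_2&=\{346,156,256,1236,1246\}.
\end{align*}
Let $\rho$ be the polymatroid on $[1:4]$ with value $2$ on singletons, $3$ on all pairs except $34$, and $4$ on all other nonempty sets. The polymatroid
\begin{equation*}
A\mapsto\tfrac12\rho(A\cap[1:4])+r_5(A)+\tfrac12r_6(A)
\end{equation*}
supports $(1/2,5/2)$, so this pair is in $\Rout$.

Suppose that the pair is in $\Rcap$, and let $g$ be the supporting polymatroid from the outer bound in Proposition~\ref{prop:bounds}. It is a limit of averages of entropy functions, so it satisfies the Zhang--Yeung inequality~\cite{ZY}:
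\begin{equation*}
2I(1;2)\le I(3;4)+I(3;12)+3I(1;2|3)+I(1;2|4),
\end{equation*}
where $I(A;B|T)=g(A|T)-g(A|B\cup T)$. From $g(6)\le1/2$, \eqref{eq:s2} and~\eqref{eq:s4}, we obtain $g(i)=1$ for $i\le4$, $g(34)=2$, $g(123)\ge2$ and $g(124)\ge2$. The five pairs in $\group_1$ have value at most $3/2$. Hence, $I(1;2)\ge1/2$ and $I(3;12)\le1/2$, and the other three terms vanish. The inequality then gives $1\le1/2$, a contradiction. \hfill\qed

\end{document}
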